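\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}

\title{Near-Minimax Online Learning of Combinatorial Objects\\ over Extended Formulations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A class of combinatorial objects with a small extended formulation can be learned online in polynomial time, but the known regret bounds can be far above the minimax regret of the class. We give an algorithm that splits each component into signed parts with different learning rates. Its regret bound does not depend on the formulation, and it implies the bounds of XF-Hedge and of Component Hedge with any prior. For Huffman trees on $n$ symbols, the regret drops from $O(n\sqrt{L^*\log n})$ to $O(\sqrt{nL^*/\log n}\,\log\log n)$, where $L^*=\Omega(n\log n)$ is the loss of the best tree. We prove that this rate is optimal, including the factor $\log\log n$. When the losses are symbol frequencies, the optimal rate over $T\ge n$ trials is $\sqrt{nT}$. For \emph{every} class in $\RR_+^n$ whose objects have the same component sum, the algorithm is within a factor $O(\sqrt{\log\log n})$ of the $T$-trial minimax regret of that class. With signed losses this holds for all classes. The best factor previously known for an efficient algorithm was, to our knowledge, $O(\sqrt{\log n})$.
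\end{abstract}

\section{Introduction}

This paper develops an efficient online algorithm for combinatorial objects whose regret reflects the difficulty of the particular class being learned. The objects may be permutations, matchings, spanning trees or Huffman trees. Each is represented by a vector, and the class is a finite set $\Hc\subset[0,U]^n$ with at least two elements. A Huffman tree, for instance, is represented by the depths of its $n$ leaves. Learning follows the protocol below.

\begin{center}
\fbox{\parbox{0.9\textwidth}{\textbf{Prediction Game.} In trial $t=1,\dots,T$:
\begin{enumerate}\itemsep0pt
\item The learner draws an object of $\Hc$ from a distribution with mean $v^{t-1}$.
\item The adversary announces $\ell^t\in[0,1]^n$.
\item The learner is charged its expected loss $v^{t-1}\cdot\ell^t$.
\end{enumerate}}}
\end{center}

Write $L=\sum_t\ell^t$ and $L^*=\min_{h\in\Hc}h\cdot L$. The \emph{regret} is $R=\sum_t v^{t-1}\cdot\ell^t-L^*$. The \emph{signed game} is the same game with $\ell^t\in[-1,1]^n$.

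Rahmanian, Helmbold and Vishwanathan \cite{rhv} showed how to play efficiently when the convex hull $\Vc$ of $\Hc$ has an extended formulation with $m$ extra variables and $r$ constraints. Their main theorem states that their algorithm, XF-Hedge, achieves
\begin{equation}\label{eq:xf}
R\le\sqrt{2L^*(n+m+r)U}+(n+m+r)U,
\end{equation}
provided that $U$ also bounds the extra variables and the slacks. Known tools remove $m$ and $r$ from this bound (see Section~\ref{sec:back}). The resulting rate $\sqrt{L^*nU}$ is the best possible in terms of $n$, $U$ and $L^*$, as one sees from $n/2$ independent two-expert problems scaled by $U$. Further progress must therefore depend on the shape of the class, and the standard to aim for is the minimax regret of the class itself.

\paragraph{Contributions:}
\begin{enumerate}
\item \underline{A stronger general regret bound.}
In Theorem~\ref{thm:main}, each component contributes the smaller of two quantities. One is the relative entropy term of Component Hedge. The other depends on the loss of that component and on its distance from a chosen center. The theorem implies \eqref{eq:xf} with $n/2$ in place of $n+m+r$, and it gives the upper bounds in the next two items.

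\item \underline{The minimax regret of Huffman trees.}
Theorem~\ref{thm:huff} gives matching upper and lower bounds in both loss regimes considered in \cite{rhv}. The rate is $\sqrt{nL^*/\log n}\,\log\log n$ for the unit cube and $\sqrt{nT}$ for the unit simplex. Both improve on \cite{rhv} by a factor of at least order $\sqrt n$, and they do so even after $m$ and $r$ are removed from \eqref{eq:xf}.

\item \underline{Near-optimality class by class.}
Theorem~\ref{thm:opt} identifies an explicit quantity $\Gamma(\Hc)$ such that our regret is $O(\Gamma\sqrt T)$, while every learner suffers $\Omega(\Gamma\sqrt{T/\log\log n})$. The lower bound holds for every class with constant component sum, and for every class in the signed game. There are classes on which it is attained.
\end{enumerate}

\paragraph{Paper Outline:}
Section~\ref{sec:back} reviews earlier bounds and the techniques we borrow. Section~\ref{sec:method} presents the algorithm and its guarantee. Section~\ref{sec:ex} applies it to permutations and Huffman trees, and Section~\ref{sec:opt} compares it with the minimax regret of a general class. Section~\ref{sec:concl} tabulates the bounds and lists what remains open. The appendices contain the notation and the proofs.

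\section{Background}\label{sec:back}

For $x\ge0$ and $y>0$ let $\Delta(x\|y)=x\ln(x/y)+y-x$. For vectors, $\Delta$ is summed over the components.

\paragraph{Component Hedge:}
The algorithm of Koolen, Warmuth and Kivinen \cite{kwk} alternates multiplicative updates with relative entropy projections onto $\Vc$. Started from a prior $c$ and tuned for $L^*$, it guarantees
\begin{equation}\label{eq:ch}
R\le\sqrt{2L^*D}+D,\qquad D=\max_{h\in\Hc}\Delta(h\|c).
\end{equation}
Matching lower bounds are known for several specific classes \cite{kwk} and for the hardest class of sets of a given size \cite{abl}. Component iProd \cite{kve} gives second-order refinements for $0/1$ classes. It aggregates learning rates, each of which is shared by all components.

\paragraph{Extended Formulations:}
An extended formulation is a description
\[
\Vc=\{v\in\RR_+^n:\ Av+A'x\le f\ \text{ for some }x\in\RR_+^m\}
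\]
with $r$ constraints. Permutations and Huffman trees have such descriptions with $m,r=O(n\log n)$ \cite{kp}. XF-Hedge runs Component Hedge on $v$, $x$ and the slacks together, which is why $m$ and $r$ appear in \eqref{eq:xf}. One can instead use the formulation only to solve convex programs over $\Vc$ \cite{gls}. This attains \eqref{eq:ch} with $D\le nU$ in polynomial time. We regard that bound as known, and use it as our baseline.

\paragraph{Multiple Learning Rates:}
Our algorithm is assembled from existing ideas. Differences of positive weights come from EG$^\pm$ \cite{kw}, and the update is that of Prod \cite{cms}. The weighted relative entropy is from \cite{bdhn}. Chen, Luo and Wei \cite{clw} combined it with second-order corrections, and they mention duplicating each expert with different rates. Per-coordinate rates go back to \cite{dhs,ms}. For a single unconstrained coordinate, bounds shaped like the second term of our minimum appear in \cite{zcp,zycp}; see also \cite{jc}. We need such a bound for all components at once under arbitrary linear constraints, with no $\log T$ factor, and without losing \eqref{eq:ch}.

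\paragraph{Optimality for a Given Class:}
Some regularizer is always nearly optimal \cite{sst}. For centrally symmetric action and loss sets, Gatmiry, Schneider and Jegelka \cite{gsj} construct one that is optimal up to a constant. Its description and its construction time are exponential in $n$. Fan et al.\ \cite{fan} prove that Hedge is within $O(\sqrt{\log n})$ of optimal for every $0/1$ class, in a different game where the loss of each \emph{object} lies in $[-1,1]$. In our game the same factor follows from a folklore argument. Let $W$ be the $\ell_1$-diameter of $\Hc$. Mirror descent in the $\ell_1$ geometry has regret $O(W\sqrt{T\log n})$. In a class with constant component sum, two objects at distance $W$ force regret $\Omega(W\sqrt T)$.

\section{The Method}\label{sec:method}

The algorithm has three parameters: a \emph{center} $c\in(0,\infty)^n$, a \emph{spread} $a\in(0,\infty)^n$ and a base rate $\gamma\in(0,1)$. Its set of learning rates is $E=\{\gamma,2\gamma,4\gamma,\dots\}$, where the list ends with the first element that exceeds $1/4$. Component $i$ is split into the following \emph{parts}:
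\begin{itemize}
\item one \emph{anchor}, with sign $+1$, rate $\gamma$ and initial value $c_i$;
\item for each $\eta\in E$, two \emph{corrections}, with signs $+1$ and $-1$, rate $\eta$ and initial value $a_i$.
\end{itemize}
Let $P$ be the set of all parts. Part $p$ has component $i(p)$, sign $s_p$, rate $\eta_p$ and initial value $b_p$. A vector $y\in\RR_+^P$ represents the point $\pi y$ with $(\pi y)_i=\sum_{p:\,i(p)=i}s_py_p$. The feasible set and the divergence are
\[
\Yc=\{y\in\RR_+^P:\pi y\in\Vc\},\qquad
\Delta_\eta(y\|y')=\sum_{p\in P}\frac{\Delta(y_p\|y'_p)}{\eta_p}.
\]
Substituting $v=\pi y$ turns an extended formulation of $\Vc$ into one of $\Yc$. The variables $x$ occur in the constraints but not in the divergence.

\subsection{Split-Hedge Algorithm}

\begin{center}
\fbox{\parbox{0.9\textwidth}{\textbf{Split-Hedge.} Set $\tilde y^0=b$ and $y^0=\arg\min_{y\in\Yc}\Delta_\eta(y\|b)$. In trial $t=1,\dots,T$:
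\begin{enumerate}\itemsep0pt
\item \textbf{Prediction:} draw an object with mean $v^{t-1}=\pi y^{t-1}$, and observe $\ell^t$.
\item \textbf{Update:} set $\tilde y^t_p=\tilde y^{t-1}_p\,(1-\eta_ps_p\ell^t_{i(p)})$ for all $p\in P$.
\item \textbf{Projection:} set $y^t=\arg\min_{y\in\Yc}\Delta_\eta(y\|\tilde y^t)$.
\end{enumerate}}}
\end{center}

\paragraph{Prediction:}
A point of $\Vc$ can be decomposed into at most $n+1$ objects in polynomial time \cite{gls}. For formulations built from reflection relations, the faster sampler of \cite{rhv} applies to any $x$ that certifies $v^{t-1}\in\Vc$.

\paragraph{Update:}
A positive loss shrinks the positive parts of a component and enlarges its negative parts. The update acts on the unprojected vector $\tilde y$, so errors in one projection do not affect later trials.

\paragraph{Projection:}
This is a separable convex program in $|P|=O(n\log(2/\gamma))$ variables over the formulation. Appendix~\ref{app:approx} shows that sufficient accuracy is reached in polynomial time. Projecting an infeasible vector to obtain $y^0$ follows \cite{rhv}.

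\subsection{Regret Bounds}

For $u\in\Vc$ let $R(u)=\sum_t(v^{t-1}-u)\cdot\ell^t$. Put $Q_i=\sum_t(\ell_i^t)^2$, so that $Q_i\le L_i$ for losses in $[0,1]$. Define
\[
\kappa(\eta)=\frac{\eta}{2(1-\eta)},\qquad
\lambda(d,a)=\ln\Big(e+\frac{|d|}{a}\Big),\qquad
\psi(d,a)=a+|d|\sqrt{\lambda(d,a)}.
\]
Note that $\kappa(\eta)\le\eta$ for $\eta\le1/2$. The two lemmas and the theorem below also hold in the signed game. The first lemma assigns a cost to each way of splitting the comparator. Its proof, in Appendix~\ref{app:pot}, is a potential argument of the usual kind.

\begin{lemma}\label{lem:pot}
For every $y\in\Yc$,
\[
R(\pi y)\le\sum_{p\in P}\Big(\frac{\Delta(y_p\|b_p)}{\eta_p}+\kappa(\eta_p)\,y_p\,Q_{i(p)}\Big).
\]
\end{lemma}

Call the $p$th summand the \emph{cost} of part $p$. The splitting may be chosen in hindsight, separately for each component. One option puts everything on the anchor. Another leaves the anchor at the center and lets a single correction carry the difference. Among the remaining corrections, the slow ones keep their initial values and cancel in pairs, while the fast ones are set to zero. Both groups have geometrically decreasing costs, so the number of rates does not enter the bound. Appendix~\ref{app:split} gives the details.

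\begin{lemma}\label{lem:split}
Fix a component $i$ and a value $u_i\ge0$. Let $\lambda_i=\lambda(u_i-c_i,a_i)$ and $\psi_i=\psi(u_i-c_i,a_i)$. The parts of component $i$ can be given nonnegative values with signed sum $u_i$ and total cost at most
\[
\kappa(\gamma)u_iQ_i+\min\Big\{\frac{\Delta(u_i\|c_i)+4a_i}{\gamma},\ 17\,\psi_i\sqrt{Q_i+\lambda_i}\Big\}.
\]
\end{lemma}

If $u\in\Vc$, these splittings together form a point of $\Yc$. Lemma~\ref{lem:pot} then yields the general guarantee.

\begin{theorem}\label{thm:main}
For every class $\Hc$, every loss sequence and every $u\in\Vc$, Split-Hedge satisfies
\[
R(u)\le\kappa(\gamma)\,u\cdot Q+\sum_{i=1}^n\min\Big\{\frac{\Delta(u_i\|c_i)+4a_i}{\gamma},\ 17\,\psi_i\sqrt{Q_i+\lambda_i}\Big\}.
\]
\end{theorem}

The first term of the minimum recovers the earlier bounds. As in \cite{kwk,rhv}, the tuning uses a bound on $L^*$.

\begin{corollary}\label{cor:small}
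Let the losses lie in $[0,1]^n$ and let $L^*\le B$, where $B>0$. Put $D=\max_{h\in\Hc}\Delta(h\|c)+4\|a\|_1$ and $1/\gamma=1+\sqrt{B/(2D)}$. Then $R\le\sqrt{2BD}+D$. In particular, $c_i=U/e$ and $a_i=U/32$ give
\[
R\le\sqrt{BnU}+nU/2 .
\]
\end{corollary}

Indeed, taking $u$ to be the best object gives $R\le\kappa(\gamma)B+D/\gamma=\sqrt{2BD}+D$. For the last claim, $\Delta(x\|U/e)\le U/e$ on $[0,U]$, and $1/e+1/8<1/2$. Letting $a\to0$ gives \eqref{eq:ch} for any prior. The next two sections use the second term of the minimum.

\section{Split-Hedge Examples}\label{sec:ex}

\paragraph{Learning Permutations}
Here $U=n$, and Corollary~\ref{cor:small} with $B=L^*$ gives $R\le n\sqrt{L^*}+n^2/2$. This removes the logarithms from the bound of \cite{rhv}. The rate was already known for specialized algorithms \cite{ailon}.

\paragraph{Depths in Optimal Trees}
Now let $\Hc$ consist of the depth vectors of full binary trees with $n$ labeled leaves, and let $k=\lceil\log_2n\rceil$. The class contains every labeling of the tree with depths $1,2,\dots,n-1,n-1$. Hence $D=\Omega(n^2)$ in \eqref{eq:ch} for every prior. However, we only need to compete with trees that are nearly optimal for the actual losses, and in such trees the deep leaves carry little loss.

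\begin{lemma}\label{lem:depth}
Let $u\in\Hc$ minimize $u\cdot w$, where $w\in\RR_+^n$. For every integer $j\ge0$,
\[
\sum_{i:\,u_i\ge k+j}w_i\le3\cdot2^{-j/2}\,\|w\|_1 .
\]
\end{lemma}

The proof in Appendix~\ref{app:depth} uses a rearrangement from the study of length-restricted codes \cite{ml}.

\paragraph{Learning Huffman Trees}
We center every component at $k$. Theorem~\ref{thm:main} multiplies the deviation $|u_i-k|$ by roughly $\sqrt{L_i}$, and Lemma~\ref{lem:depth} makes the sum of these products small.

\begin{theorem}\label{thm:huff}
Let $n\ge5$, and run Split-Hedge on Huffman trees with $c=k\one$ and $\gamma=1/(n^2T)$.

(i) With $a=\one$, every loss sequence in $[0,1]^n$ has $R=O(\sqrt{n\|L\|_1}+n)$. For losses in the unit simplex and $T\ge n$ this is $O(\sqrt{nT})$, and every learner has regret $\Omega(\sqrt{nT})$ on some such sequence.

(ii) With $a=\log_2(2k)\one$, every loss sequence in $[0,1]^n$ has
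\[
R=O\bigg(\Big(\sqrt{\frac{nL^*}{\log n}}+n\Big)\log\log n\bigg).
\]
Conversely, if $T\ge B\ge4nk$, every learner has regret $\Omega(\sqrt{nB/\log n}\,\log\log n)$ on some sequence with $L^*\le B$.
\end{theorem}

Neither tuning needs to know $L^*$. The proof is in Appendix~\ref{app:huff}. The factor $\log\log n$ comes from ties in Huffman's algorithm. A few heavy symbols can leave the depth of all the other symbols undetermined by $\Theta(\log\log n)$ levels, while raising $L^*$ by only a constant factor.

\section{Near-Optimality for Every Class}\label{sec:opt}

Theorem~\ref{thm:main} suggests measuring a class by
\[
\Gamma=\Gamma(\Hc)=\inf_{c,a\in(0,\infty)^n}\ \max_{h\in\Hc}\ \sum_{i=1}^n\psi(h_i-c_i,a_i).
\]
Say that $\Hc$ has \emph{constant sum} if all its objects have the same value of $\|h\|_1$. Examples are permutations, perfect matchings, bases of matroids and polymatroids, and paths in layered graphs. A lower bound for nonnegative losses needs some such condition, because a class containing $0$ can be learned with no regret. Let $J=\lceil\log_2n\rceil+2$ and $H_J=\sum_{j\le J}1/j$, which is of order $\log\log n$.

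\begin{theorem}\label{thm:opt}
Let $T\ge2J$.

(i) For every class there are $c$ and $a$, depending only on the class, for which Split-Hedge with a suitable $\gamma$ has $R\le100\,\Gamma\sqrt T$, even in the signed game. If $\Hc\subseteq\{0,1\}^n$, these parameters can be computed in time polynomial in the size of an extended formulation.

(ii) If $\Hc$ has constant sum, every learner has
\[
R\ge\frac{\Gamma}{100}\sqrt{\frac{T}{H_J}}
\]
on some loss sequence in $\{0,1\}^n$. In the signed game this lower bound holds for every class.
\end{theorem}

Thus Split-Hedge is within $O(\sqrt{\log\log n})$ of the best learner for the class, efficient or not. The proof is in Appendix~\ref{app:opt}. The adversary samples $2^J$ objects from a distribution dual to the optimal $(c,a)$, and discards half of them in each of $J$ phases. A deviation from the center that has probability about $2^{-j}$ separates the two halves during the last $j$ phases. If the $j$th phase from the end has length proportional to $1/j$, these phases together produce the factor $\sqrt j$ that appears in $\psi$. Normalizing the lengths costs $\sqrt{H_J}$.

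The earlier general bounds can miss the minimax regret by a power of $\log n$. Consider the objects $(\sqrt{\ln n}\,e_i,\,e_j)\in\RR^2\times\RR^{n-2}$, where $e_i$ and $e_j$ are unit vectors. Take $c\to0$, with spread $\sqrt{\ln n}$ on the first two components and $1/n$ on the rest. This shows $\Gamma=O(\log^{1/2}n)$. The diameter bound has order $\sqrt T\log n$. The worst-case value of \eqref{eq:ch} is $\Omega(\sqrt T\log^{3/4}n)$ for every prior, since $D\ge\ln(n-2)$ and $L^*$ can exceed $T\sqrt{\ln n}$.

Finally, the factor $H_J$ cannot be removed from part (ii), as we prove in Appendix~\ref{app:tight}.

\begin{proposition}\label{prop:tight}
For infinitely many $n$ there is a constant-sum class in $\RR_+^n$ on which some learner guarantees $R=O(\Gamma\sqrt{T/\log\log n})$.
\end{proposition}

\section{Conclusion and Future Work}\label{sec:concl}

Table~\ref{tab:cmp} compares the bounds for Huffman trees. The entries for Hedge and Follow the Perturbed Leader (FPL) are those reported in \cite{rhv}. In the simplex regime $T\le L^*$, so the leading term improves on every earlier row by at least order $\sqrt n$ in both columns. For general constant-sum classes, the factor separating an efficient learner from the minimax regret falls from $\sqrt{\log n}$ to $\sqrt{\log\log n}$.

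\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|}
\hline
Algorithm & Unit cube & Unit simplex\\
\hline
Hedge, FPL & $n^{3/2}\sqrt{L^*\log n}+n^3\log n$ & $n\sqrt{L^*\log n}+n^2\log n$\\
XF-Hedge & $n\sqrt{L^*\log n}+n^2\log n$ & $n\sqrt{L^*\log n}+n^2\log n$\\
Component Hedge, bound \eqref{eq:ch} & $n\sqrt{L^*}+n^2$ & $n\sqrt{L^*}+n^2$\\
Split-Hedge & $(\sqrt{nL^*/\log n}+n)\log\log n$ & $\sqrt{nT}+n$\\
\hline
Lower bound & $\sqrt{nL^*/\log n}\,\log\log n$ & $\sqrt{nT}$\\
\hline
\end{tabular}
\caption{Regret for Huffman trees, up to constant factors. The lower bounds hold in the ranges given in Theorem~\ref{thm:huff}.}\label{tab:cmp}
\end{table}

Three questions remain open.

\paragraph{A Constant Factor}
By Proposition~\ref{prop:tight}, $\Gamma\sqrt T$ can exceed the minimax regret by a factor of order $\sqrt{\log\log n}$. Can a polynomial-time learner be within a constant factor on every constant-sum class?

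\paragraph{Computing the Parameters}
Outside $0/1$ classes, we do not claim that near-optimal $c$ and $a$ can be found in polynomial time. They are $2n$ numbers, fixed once per class, and given them each trial takes polynomial time. Can they be computed, or learned online, for all integer classes?

\paragraph{Small Losses on General Classes}
Theorem~\ref{thm:opt} measures regret in terms of $T$. We have determined the optimal dependence on $L^*$ for Huffman trees, but not for an arbitrary class.

\begin{thebibliography}{99}\small\itemsep0pt
\bibitem{ailon} N. Ailon. Improved bounds for online learning over the permutahedron and other ranking polytopes. AISTATS, 2014.
\bibitem{abl} J.-Y. Audibert, S. Bubeck and G. Lugosi. Regret in online combinatorial optimization. \emph{Math. Oper. Res.}, 2014.
\bibitem{bps} S. Ben-David, D. P\'al and S. Shalev-Shwartz. Agnostic online learning. COLT, 2009.
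\bibitem{bdhn} S. Bubeck, N. Devanur, Z. Huang and R. Niazadeh. Online auctions and multi-scale online learning. EC, 2017.
\bibitem{cms} N. Cesa-Bianchi, Y. Mansour and G. Stoltz. Improved second-order bounds for prediction with expert advice. \emph{Machine Learning}, 2007.
\bibitem{clw} L. Chen, H. Luo and C.-Y. Wei. Impossible tuning made possible: a new expert algorithm and its applications. COLT, 2021.
\bibitem{dhs} J. Duchi, E. Hazan and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. \emph{JMLR}, 2011.
\bibitem{fan} Z. Fan, A. Maiti, K. Jamieson, L. Ratliff and G. Farina. On the universal near optimality of Hedge in combinatorial settings. NeurIPS, 2025. arXiv:2510.17099.
\bibitem{gsj} K. Gatmiry, J. Schneider and S. Jegelka. Computing optimal regularizers for online linear optimization. arXiv:2410.17336, 2024.
\bibitem{gls} M. Gr\"otschel, L. Lov\'asz and A. Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
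\bibitem{jc} A. Jacobsen and A. Cutkosky. Parameter-free mirror descent. COLT, 2022.
\bibitem{kp} V. Kaibel and K. Pashkovich. Constructing extended formulations from reflection relations. In \emph{Facets of Combinatorial Optimization}, Springer, 2013.
\bibitem{kw} J. Kivinen and M. Warmuth. Exponentiated gradient versus gradient descent for linear predictors. \emph{Inform. and Comput.}, 1997.
\bibitem{kve} W. Koolen and T. van Erven. Second-order quantile methods for experts and combinatorial games. COLT, 2015.
\bibitem{kwk} W. Koolen, M. Warmuth and J. Kivinen. Hedging structured concepts. COLT, 2010.
\bibitem{ms} H. B. McMahan and M. Streeter. Adaptive bound optimization for online convex optimization. COLT, 2010.
\bibitem{ml} R. Milidi\'u and E. Laber. Bounding the inefficiency of length-restricted prefix codes. \emph{Algorithmica}, 2001.
\bibitem{rhv} H. Rahmanian, D. Helmbold and S.V.N. Vishwanathan. Online learning of combinatorial objects via extended formulation. ALT, 2018. arXiv:1609.05374.
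\bibitem{ss} S. Shalev-Shwartz. Online learning and online convex optimization. \emph{Found. Trends Mach. Learn.}, 2012.
\bibitem{sst} N. Srebro, K. Sridharan and A. Tewari. On the universality of online mirror descent. NIPS, 2011.
\bibitem{zcp} Z. Zhang, A. Cutkosky and I. Paschalidis. PDE-based optimal strategy for unconstrained online learning. ICML, 2022.
\bibitem{zycp} Z. Zhang, H. Yang, A. Cutkosky and I. Paschalidis. Improving adaptive online learning using refined discretization. ALT, 2024.
\end{thebibliography}

\appendix

\section{Table of Notations}

\begin{center}
\begin{tabular}{|c|l|}
\hline
$\Hc$, $\Vc$, $W$ & the class, its convex hull and its $\ell_1$-diameter\\
$L$, $Q$ & componentwise sums of the losses and of their squares\\
$L^*$, $R$, $R(u)$ & loss of the best object, regret, regret against $u$\\
$c$, $a$, $\gamma$, $E$ & center, spread, base rate, set of rates\\
$i(p)$, $s_p$, $\eta_p$, $b_p$ & component, sign, rate and initial value of part $p$\\
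$\Yc$, $\pi$, $\Delta_\eta$ & feasible splittings, their map onto $\Vc$, weighted divergence\\
$\kappa$, $\lambda$, $\psi$ & the functions in Theorem~\ref{thm:main}\\
$\Gamma$, $J$, $H_J$ & class complexity, $\lceil\log_2n\rceil+2$, harmonic number\\
\hline
\end{tabular}
\end{center}
Other symbols are local to the proof in which they appear. All implied constants are absolute.

\section{Proof of Lemma~\ref{lem:pot}}\label{app:pot}

\begin{proof}
Define
\[
g^t_p=-\frac{1}{\eta_p}\ln\big(1-\eta_ps_p\ell^t_{i(p)}\big),\qquad
\Phi_t(y)=\Delta_\eta(y\|b)+\sum_{\tau\le t}g^\tau\cdot y .
\]
The functions $\Phi_t$ and $\Delta_\eta(\cdot\|\tilde y^t)$ differ by a constant. They are strictly convex and coercive, so $y^t$ is the unique minimizer of $\Phi_t$ on the closed convex set $\Yc$. Every component has parts of both signs, so $\Yc$ contains a strictly positive point. Since $x\ln x$ has slope $-\infty$ at $0$, the minimizer is strictly positive too. First-order optimality then gives
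\begin{equation}\label{eq:pyth}
\Phi_t(y)\ge\Phi_t(y^t)+\Delta_\eta(y\|y^t)\qquad(y\in\Yc).
\end{equation}
Minimizing over $x\ge0$ shows that, for every real $\theta$,
\begin{equation}\label{eq:fen}
\Delta(x\|x')+\theta x\ge x'(1-e^{-\theta}).
\end{equation}
Apply \eqref{eq:pyth} at time $t-1$, and then \eqref{eq:fen} with $\theta=\eta_pg_p^t$:
\[
\Phi_t(y^t)-\Phi_{t-1}(y^{t-1})\ge\Delta_\eta(y^t\|y^{t-1})+g^t\cdot y^t
\ge\sum_py_p^{t-1}s_p\ell^t_{i(p)}=v^{t-1}\cdot\ell^t .
\]
Sum over the trials, and use $\Phi_0\ge0$ and \eqref{eq:pyth}. For every $t$ and every $y\in\Yc$,
\begin{equation}\label{eq:tel}
\sum_{\tau\le t}v^{\tau-1}\cdot\ell^\tau+\Delta_\eta(y\|y^t)\le\Phi_t(y).
\end{equation}
For $|x|\le1$, the power series of the logarithm gives
\[
-\frac1\eta\ln(1-\eta x)\le x+x^2\sum_{j\ge2}\frac{\eta^{j-1}}{j}\le x+\kappa(\eta)x^2 .
\]
Hence $\Phi_T(y)\le\Delta_\eta(y\|b)+\pi y\cdot L+\sum_p\kappa(\eta_p)y_pQ_{i(p)}$. Substituting this into \eqref{eq:tel} proves the lemma.
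\end{proof}

\section{Proof of Lemma~\ref{lem:split}}\label{app:split}

\begin{proof}
Drop the index $i$ and let $d=|u-c|$. We exhibit a splitting for each term of the minimum.

For the first term, set the anchor to $u$ and all corrections to $0$. The cost is
\[
\kappa(\gamma)uQ+\frac{\Delta(u\|c)}\gamma+\sum_{\eta\in E}\frac{2a}{\eta}
\le\kappa(\gamma)uQ+\frac{\Delta(u\|c)+4a}\gamma .
\]

For the second term, put
\[
\theta=\frac1{4\sqrt{Q+1}},\qquad\theta'=\frac14\sqrt{\frac{\lambda}{Q+\lambda}} .
\]
Since $\lambda\ge1$, we have $\theta\le\theta'\le1/4$. If $u<c$ and $\gamma\ge\theta$, the first splitting already suffices: in that case $\Delta(u\|c)\le d$ and $(d+4a)/\gamma\le16\psi\sqrt{Q+1}$. So assume that $u\ge c$ or $\gamma<\theta$.

Set the anchor to $c$. Set both corrections of rate $\eta$ to $a$ if $\eta<\theta$, and to $0$ otherwise. The signed sum is $c$, and the corrections cost
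\[
2aQ\sum_{\eta<\theta}\kappa(\eta)+2a\sum_{\eta\ge\theta}\frac1\eta
\le4a\theta Q+\frac{4a}\theta\le17a\sqrt{Q+1}.
\]
Let $\eta^*$ be the least rate that is at least $\theta'$. It exists because $\max E>1/4$. Raise the correction with rate $\eta^*$ and the sign of $u-c$ from $0$ to $d$. The signed sum becomes $u$, and the cost grows by
\[
\frac{d\ln(d/a)-d}{\eta^*}+\kappa(\eta^*)dQ\le4d\sqrt{\lambda}\sqrt{Q+\lambda}+\kappa(\eta^*)dQ .
\]
It remains to bound $X=\kappa(\gamma)cQ+\kappa(\eta^*)dQ$, where the first term is the cost of the anchor. If $\eta^*=\gamma$, then $\gamma\ge\theta$, so $u=c+d$ and $X=\kappa(\gamma)uQ$. Otherwise $\gamma<\theta'$ and $\eta^*<2\theta'\le1/2$. Since $c\le u+d$, we then have
\[
X\le\kappa(\gamma)uQ+3\theta'dQ\le\kappa(\gamma)uQ+d\sqrt\lambda\sqrt{Q+\lambda}.
\]
In both cases the total cost is at most $\kappa(\gamma)uQ+(17a+5d\sqrt\lambda)\sqrt{Q+\lambda}$.
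\end{proof}

\section{Proof of Lemma~\ref{lem:depth}}\label{app:depth}

\begin{proof}
The weight of a node is the total weight of the leaves below it. In an optimal tree, a node weighs no more than the sibling of its parent, since otherwise exchanging the two subtrees would lower the cost. Hence a node weighs at most half as much as its grandparent, and a node at depth $q$ weighs at most $2^{-\lfloor q/2\rfloor}\|w\|_1$.

The claim is trivial if $j\le3$ or if $I=\{i:u_i\ge k+j\}$ is empty. Otherwise the tree has an internal node $z$ at depth $j-2$. Identify nodes with binary words, and change the code as follows. Each symbol outside $I$ whose codeword has the form $z\omega$ receives $z0\omega$. The symbols of $I$ receive distinct words $z1\omega$ with $\omega\in\{0,1\}^k$, which is possible because $|I|\le2^k$.

The result is a prefix code. Each symbol of $I$ now has length $k+j-1$ and so has become shorter. The only symbols that become longer were below $z$, and they gain one bit. Contracting nodes with one child gives a full tree without increasing any depth. By optimality of $u$, the weight of $I$ is at most the weight of $z$. That weight is at most $2^{(3-j)/2}\|w\|_1\le3\cdot2^{-j/2}\|w\|_1$.
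\end{proof}

\section{Lower Bounds from Random Losses}

All our lower bounds use two standard facts.

First, suppose that the losses are generated at random, independently of the learner. Suppose also that, given the adversary's earlier random choices, $\ell^t$ has mean $\alpha_tw$. Here $w$ is fixed, and $\alpha_t\ge0$ is determined by those choices. Let $F$ be a set of objects that minimize $h\cdot w$, and let $M=\sum_t(\alpha_tw-\ell^t)$. Then
\begin{equation}\label{eq:noise}
\EE R\ge\EE\max_{h\in F}h\cdot M .
\end{equation}
To see this, let $\omega=\min_hh\cdot w$. The learner's expected loss is at least $\omega\,\EE\sum_t\alpha_t$, while $L^*\le\omega\sum_t\alpha_t-h\cdot M$ for each $h\in F$. Some fixed sequence in the support has regret at least $\EE R$.

Second, let $Z$ be a sum of independent centered variables with values in $[-1,1]$, and suppose that $V=\EE Z^2\ge1/4$. Then $\EE Z^4\le V+3V^2\le7V^2$, and H\"older's inequality gives
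\begin{equation}\label{eq:mom}
\EE|Z|\ge\frac{(\EE Z^2)^{3/2}}{(\EE Z^4)^{1/2}}\ge\sqrt{V/7}.
\end{equation}
For a sum of uniform random signs, $\EE Z^4\le3V^2$, and so $\EE|Z|\ge\sqrt{V/3}$.

\section{Proof of Theorem~\ref{thm:huff}}\label{app:huff}

\begin{proof}[Proof of the upper bounds]
In this proof $a\ge1$ denotes the common value of the spreads. For $0<\tau\le1$, let $u(\tau)$ be an optimal tree for the weights $L+\tau\one$, and let $G(\tau)$ be its cost. Our comparator is $u=u(1)$. Put
\[
w=L+\one,\qquad S=\|w\|_1,\qquad\rho=S/n\ge1 .
\]

\emph{The comparator is nearly optimal.}
By Kraft's inequality, every tree satisfies
\begin{equation}\label{eq:kraft}
\#\{\text{leaves at depth }k-j\}\le2^{k-j}\le2n\,2^{-j}.
\end{equation}
The weights $L+\tau\one$ are at least $\tau$ and sum to at most $S$. By Lemma~\ref{lem:depth}, at most $n\min\{1,3(\rho/\tau)2^{-j/2}\}$ leaves of $u(\tau)$ have depth $k+j$ or more. Summing both estimates over $j$ gives
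\begin{equation}\label{eq:len}
\big|\,\|u(\tau)\|_1-nk\,\big|=O\big(n\ln(e\rho/\tau)\big).
\end{equation}
The function $G$ is piecewise linear with slope $\|u(\tau)\|_1$, and it tends to $L^*$ as $\tau\to0$. Also $u\cdot L=G(1)-\|u\|_1$. Therefore
\begin{equation}\label{eq:gap}
u\cdot L-L^*=\int_0^1\big(\|u(\tau)\|_1-\|u\|_1\big)\,d\tau=O\big(n\ln(e\rho)\big).
\end{equation}

\emph{Applying Theorem~\ref{thm:main}.}
Let $d_i=|u_i-k|$ and $z_i=(1+d_i/a)^2$. We have $1\le\lambda_i\le1+d_i/a$ and $Q_i+\lambda_i\le\lambda_iw_i$. Hence
\[
\psi_i\sqrt{Q_i+\lambda_i}\le(a+d_i)\lambda_i\sqrt{w_i}\le az_i\sqrt{w_i}.
\]
Moreover $\kappa(\gamma)\,u\cdot Q\le\gamma n^2T=1$. With \eqref{eq:gap}, this yields
\begin{equation}\label{eq:hreg}
R\le O\big(n\ln(e\rho)\big)+17a\sum_iz_i\sqrt{w_i}.
\end{equation}

\emph{Part (i).}
Let $a=1$. By \eqref{eq:kraft}, $\sum_{u_i\le k}z_i^2=O(n)$. By Lemma~\ref{lem:depth}, $\sum_{u_i>k}z_i^2w_i=O(S)$. Cauchy--Schwarz on each group gives $\sum_iz_i\sqrt{w_i}=O(\sqrt{nS})$. Also $n\ln(e\rho)=O(n\sqrt\rho)=O(\sqrt{nS})$. Since $S=\|L\|_1+n$, the bound follows.

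\emph{Part (ii).}
Let $a=\log_2(2k)$ and $\beta=1+L^*/(nk)$. All depths are at least $1$, so $S\le L^*+n\le nk\beta$. By \eqref{eq:len}, \eqref{eq:gap} and $\ln(e\rho)\le\rho$, we get $u\cdot w=O(nk\beta)$.

Let $I=\{i:u_i\le k+4a\}$. If $k\le u_i\le k+4a$, then $z_i^2/u_i\le5^4/k$. If $u_i=k-j\ge1$ with $j\ge1$, then $1/u_i\le(1+j)/k$, so $z_i^2/u_i\le(1+j)^5/k$. By \eqref{eq:kraft}, it follows that $\sum_{i\in I}z_i^2/u_i=O(n/k)$. Thus
\[
\sum_{i\in I}z_i\sqrt{w_i}\le\sqrt{u\cdot w}\,\Big(\sum_{i\in I}\frac{z_i^2}{u_i}\Big)^{1/2}=O(n\sqrt\beta).
\]
For the other leaves, Lemma~\ref{lem:depth} gives
\[
\sum_{i\notin I}z_i^2w_i\le3S\sum_{j>4a}(1+j)^42^{-j/2}\le3S\,2^{-a}\sum_{j\ge0}(1+j)^42^{-j/4}=O(S/k)=O(n\beta).
\]
By Cauchy--Schwarz, they also contribute $O(n\sqrt\beta)$. Finally, $\ln(e\rho)\le\ln(ek\beta)=O(a\sqrt\beta)$. So \eqref{eq:hreg} gives $R=O(an\sqrt\beta)$, as claimed.
\end{proof}

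\begin{proof}[Proof of the lower bound in (i)]
Choose an integer $q\ge0$ such that $N=3\cdot2^q$ lies in $(n/2,n]$. Let the $\ell^t$ be independent and uniform on the first $N$ unit vectors.

Run Huffman's algorithm on the mean loss. It first attaches the symbols of weight zero, if there are any, to one of the first $N$ symbols. It then forms three groups of equal weight, each containing $2^q$ of the first $N$ symbols. We may place a group without zero-weight symbols directly below the root. In the resulting optimal tree, $N/3$ of the first $N$ symbols have depth $q+1$, and the others have depth at least $q+2$.

Pair each shallow symbol with a distinct deep one among the first $N$. Exchanging the symbols within any set of pairs preserves optimality. Let $F$ be the set of trees so obtained. Since $\EE M=0$, inequalities \eqref{eq:noise} and \eqref{eq:mom} give
\[
\EE R\ge\frac12\sum_{\text{pairs }\{i,i'\}}\EE|L_i-L_{i'}|\ge\frac N6\sqrt{\frac{2T}{7N}}=\Omega(\sqrt{nT}).\qedhere
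\]
\end{proof}

\begin{proof}[Proof of the lower bound in (ii)]
Let $g=\lfloor\log_3k\rfloor\ge1$ and $N=n-2g$. Since $n>2^{k-1}\ge2^{3^g-1}\ge4g$, we have $N\ge n/2$. Define $w$ by giving weight $1$ to $N$ \emph{light} symbols, and weight $3^jN$ to two \emph{heavy} symbols for each $j=0,\dots,g-1$.

\emph{Two optimal trees.}
Huffman's algorithm first merges all the light symbols, because every proper subset of them weighs less than $N$. It then passes through stages $j=0,\dots,g-1$. In stage $j$, three items have weight $3^jN$: the tree containing the light symbols, and two heavy symbols. All other items weigh at least $3^{j+1}N$. The algorithm merges any two of the three, and then merges the result with the third. Depending on how the tie is broken, the light symbols sink by one level or by two.

Hence there are optimal trees $h,h'$ with $h'_i-h_i=g$ for every light symbol $i$. The cost of a tree is the sum of the weights of its internal nodes, so
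\[
h\cdot w\le Nk+\sum_{j<g}5\cdot3^jN\le4nk .
\]

\emph{The adversary.}
Let $q=3^gN$. The adversary plays $x=\lfloor B/(4nk)\rfloor\ge1$ independent epochs of $q$ trials each. Note that $xq\le B\le T$. In each trial, heavy symbol $i$ has loss $w_i/q\le1$. With probability $1/q$ all light symbols have loss $1$, and otherwise they all have loss $0$. Once the light symbols have been charged, the remaining trials of the epoch have zero loss vectors. So do any trials after the last epoch.

Every conditional mean is $w/q$ or $0$. The total loss in an epoch is at most $w$ in each component. Therefore $L^*\le x\,h\cdot w\le B$ always holds.

The vector $M$ vanishes on the heavy symbols and has a common value $Z$ on the light ones. This $Z$ is a sum of $x$ independent terms in $[-1,1]$, one per epoch. Each term is a sum of martingale differences, so it is centered. It equals $1$ with probability $(1-1/q)^q\ge1/4$, so its variance is at least $1/4$. Apply \eqref{eq:noise} with $F=\{h,h'\}$, and then \eqref{eq:mom}:
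\[
\EE R\ge\frac12\,\EE|(h'-h)\cdot M|=\frac{gN}2\,\EE|Z|\ge\frac{gn}4\sqrt{\frac x{28}}
=\Omega\Big(\sqrt{\frac{nB}{\log n}}\,\log\log n\Big).\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:opt}}\label{app:opt}

We start with two properties of $\psi$. First, $\psi(d,a)\ge|d|$, so the triangle inequality gives $\Gamma\ge W/2>0$. Second, $\psi$ is jointly convex. Indeed, $\psi(d,a)=a\,\phi(d/a)$ is the perspective of $\phi(x)=1+|x|\sqrt{\ln(e+|x|)}$. The function $\phi$ is even and is increasing on $[0,\infty)$. For $x>0$, with $g=\ln(e+x)\ge1$,
\[
\phi''(x)=\frac1{(e+x)\sqrt g}\Big(1-\frac{x}{2(e+x)}-\frac{x}{4(e+x)g}\Big)>0 .
\]

\begin{proof}[Proof of (i)]
Choose $(c,a)$ at which the maximum in the definition of $\Gamma$ has a value $\Gamma'\le2\Gamma$. Then $|h_i-c_i|\le\Gamma'$ for all $h$ and $i$. Add $\Gamma'/n$ to every $a_i$. This does not increase any $\lambda_i$, so afterwards every object satisfies
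\[
\sum_i\psi_i\le2\Gamma'\le4\Gamma,\qquad\lambda_i\le\ln(e+n)\le T .
\]
Take $\gamma=\min\{1/2,\Gamma'/(nUT)\}$. Since $Q_i\le T$, Theorem~\ref{thm:main} gives
\[
R\le2\Gamma+68\,\Gamma\sqrt{2T}\le100\,\Gamma\sqrt T .
\]

Now let $\Hc\subseteq\{0,1\}^n$. Then $1/2\le\Gamma<3n$, where the upper bound comes from $c=a=\one$. Restricting $(c,a)$ to the box $[0,1]^n\times[\frac1{10n},3n]^n$ raises the infimum by at most $1/10$. On this box the objective is convex, and its Lipschitz constant is polynomial in $n$. On $\{0,1\}^n$ the sum $\sum_i\psi(h_i-c_i,a_i)$ agrees with an affine function of $h$. So one linear program over the formulation evaluates the objective and supplies a subgradient. The ellipsoid method \cite{gls} finds a point within $1/10$ of the minimum over the box. After a small perturbation that makes $c$ positive, its value is at most $\Gamma+3/10\le2\Gamma$.
\end{proof}

\begin{proof}[Proof of (ii)]
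\emph{Step 1: a hard distribution.}
For a distribution $\mu$ on $\Hc$, the quantity $\EE_{h\sim\mu}\sum_i\psi(h_i-c_i,a_i)$ is continuous, linear in $\mu$ and convex in $(c,a)$. The set of distributions is compact. By Sion's minimax theorem, there is a $\mu$ with
\begin{equation}\label{eq:dual}
\Gamma=\sum_{i=1}^n\ \inf_{c_i,a_i>0}\ \EE_{h\sim\mu}\,\psi(h_i-c_i,a_i).
\end{equation}
For $j\ge1$ let $N=2^{j-1}$. With independent samples $h^s,\bar h^s$ from $\mu$, define
\[
\delta_{j,i}=\EE\Big|\frac1{2N}\sum_{s=1}^N(h^s_i-\bar h^s_i)\Big|,\qquad\delta_j=\sum_{i=1}^n\delta_{j,i}.
\]

\emph{Step 2: bounding $\Gamma$ by sample averages.}
We claim that
\begin{equation}\label{eq:key}
\Gamma\le20\sum_{j=1}^J\frac{\delta_j}{\sqrt j}.
\end{equation}
A component that is constant under $\mu$ contributes $0$ to \eqref{eq:dual}. For any other component $i$, take
\[
c_i=\EE h_i,\qquad Y=|h_i-c_i|,\qquad a_i=\EE Y .
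\]
The differences $h_i^s-\bar h_i^s$ are independent and symmetric. Given their absolute values, their signs are independent and uniform. Averaging over all signs except that of the largest term shows that the expected absolute sum is at least the largest absolute value. Applying Jensen's inequality again, now to the $\bar h^s$, gives
\[
2N\delta_{j,i}\ge\EE\max_{s\le N}|h_i^s-\bar h_i^s|\ge\EE\max_{s\le N}Y_s ,
\]
where the $Y_s$ are independent copies of $Y$. For $j=1$ this says $a_i\le2\delta_{1,i}$.

By Markov's inequality, $\Pr(Y>2^ja_i)\le2^{-j}=1/(2N)$. Restrict to the disjoint events in which exactly one $Y_s$ exceeds $2^ja_i$:
\[
\EE\max_{s\le N}Y_s\ge N\Big(1-\frac1{2N}\Big)^{N-1}\EE[Y;\,Y>2^ja_i]\ge\frac N2\,\EE[Y;\,Y>2^ja_i].
\]
Since also $Y\le W$, we obtain
\begin{equation}\label{eq:tail}
\EE[Y;\,Y>2^ja_i]\le\min\{4\delta_{j,i},\ 2^{-j}W\}.
\end{equation}

Next, for all $x\ge0$,
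\[
\sqrt{\ln(e+x)}\le2+\sum_{j\ge1}j^{-1/2}\,\one[x>2^j].
\]
This is clear for $x\le2$. If $2^q<x\le2^{q+1}$ with $q\ge1$, the left side is at most $\sqrt{q+2}$ and the right side is at least $2+\sqrt q$. Apply the inequality with $x=Y/a_i$, and use \eqref{eq:tail}:
\[
\EE\,\psi(h_i-c_i,a_i)\le3a_i+\sum_{j\ge1}\frac{\EE[Y;\,Y>2^ja_i]}{\sqrt j}
\le10\sum_{j\le J}\frac{\delta_{j,i}}{\sqrt j}+2^{-J}W .
\]
Sum over $i$. Since $n2^{-J}W\le W/4\le\Gamma/2$, this proves \eqref{eq:key}.

\emph{Step 3: the adversary.}
Place $2^J$ independent samples from $\mu$ at the leaves of a complete binary tree. The adversary walks from the root to a leaf $h^\star$, steered by sums of random signs as in \cite{bps}. It plays phases $j=J,J-1,\dots,1$, where phase $j$ has $T_j=\lceil T/(2jH_J)\rceil$ trials. In total these use at most $T/2+J\le T$ trials. Any remaining trials have zero loss.

In phase $j$ the current node has $2^j$ leaves. Write the averages of the leaves below its two children as $\bar v_j+z_j$ and $\bar v_j-z_j$. Choose $\sigma_j\in\{\pm1\}^n$ with $\sigma_j\cdot z_j=\|z_j\|_1$. In each trial of the phase, draw a fresh uniform sign $\epsilon_t$ and play
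\[
\ell^t=\tfrac12(\one-\epsilon_t\sigma_j)\in\{0,1\}^n .
\]
Let $Z_j$ be the sum of the $\epsilon_t$ in the phase. Let $\xi_j$ be the sign of $Z_j$, decided by a fair coin if $Z_j=0$. The walk moves to the child with average $\bar v_j+\xi_jz_j$.

The path is uniform and independent of the samples, so $\EE\|z_j\|_1=\delta_j$. Given the samples and the phases $J,\dots,j$, the remaining moves are fair, so the conditional mean of $h^\star$ is $\bar v_j+\xi_jz_j$. The variable $Z_j$ is centered and independent of $(\bar v_j,z_j,\sigma_j)$. Therefore
\[
\EE[Z_j\,\sigma_j\cdot h^\star]=\EE[Z_j\,\sigma_j\cdot\bar v_j]+\EE\big[|Z_j|\,\|z_j\|_1\big]
=\delta_j\,\EE|Z_j|\ge\delta_j\sqrt{T_j/3}.
\]
Every conditional mean loss is a nonnegative multiple of $\one$. Since $\Hc$ has constant sum, \eqref{eq:noise} applies with $F=\Hc$ and $M=\frac12\sum_jZ_j\sigma_j$. With \eqref{eq:key}, this gives
\[
\EE R\ge\EE[h^\star\cdot M]\ge\frac12\sqrt{\frac T{6H_J}}\sum_{j\le J}\frac{\delta_j}{\sqrt j}
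\ge\frac{\Gamma}{40\sqrt6}\sqrt{\frac T{H_J}}\ge\frac\Gamma{100}\sqrt{\frac T{H_J}} .
\]
In the signed game, play $\ell^t=-\epsilon_t\sigma_j$ instead. Then \eqref{eq:noise} applies to any class with $w=0$ and $F=\Hc$, and $M$ doubles.
\end{proof}

\section{Proof of Proposition~\ref{prop:tight}}\label{app:tight}

\begin{proof}
Fix $K\ge1$, and let $\mathbb F$ be the field with $N=2^{2^K}$ elements. For $j=1,\dots,K$, let $p_j=2^{-2^j}$ and choose a set $A_j\subset\mathbb F$ of size $p_jN$. The components are indexed by triples $(j,\alpha,\beta)$ with $\alpha,\beta\in\mathbb F$. Thus $n=KN^2$ and $K=\Theta(\log\log n)$. There is one object for each $s\in\mathbb F$:
\[
h^s_{j,\alpha,\beta}=\frac{2^{-j/2}}{p_jN^2}\,\chi^j_s(\alpha,\beta),\qquad
\chi_s^j(\alpha,\beta)=\one[\alpha s+\beta\in A_j].
\]
For fixed $j$ and uniform $(\alpha,\beta)$, the variables $\chi^j_s$ are pairwise independent with mean $p_j$. In particular, the class has constant sum.

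\emph{The class has $\Gamma=\Omega(K)$.}
Draw $s$ uniformly. A component with $\alpha\neq0$ equals $z=2^{-j/2}/(p_jN^2)$ with probability $p=p_j\le1/4$, and equals $0$ otherwise. Consider the expectation of $\psi$ for any center $c$ and spread $a$ of this component. If $c\ge z/2$, it is at least $3z/8$. If $a\ge z\sqrt p/2$, it is at least $z\sqrt p/2$. Otherwise it is at least $(pz/2)\sqrt{\ln(p^{-1/2})}$. Each of these is at least
\[
\tfrac13zp\sqrt{\ln(1/p)}=\frac{\sqrt{\ln2}}{3N^2}.
\]
There are at least $KN^2/2$ such components, so $\Gamma=\Omega(K)$.

\emph{Regret $O(\sqrt{KT})$ is achievable.}
Let $x$ be a strictly positive distribution on $\mathbb F$, and put $\Lambda_s=\ln(e/x_s)$. For $\delta\in\RR^{\mathbb F}$ with $\sum_s\delta_s=0$, define $\|\delta\|_x^2=\sum_s\delta_s^2/(x_s\Lambda_s)$ and
\[
\|\delta\|_{\Hc}=\Big\|\sum_s\delta_sh^s\Big\|_1=\sum_{j=1}^K\frac{2^{-j/2}}{p_j}\,\EE\Big|\sum_s\delta_s(\chi_s^j-p_j)\Big| .
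\]
Split each inner sum according to whether $x_s\le p_j^2$.

If $x_s\le p_j^2$, then $x_s\Lambda_s=O(p_j^{3/2})$. By pairwise independence, these terms contribute at most
\[
p_j^{-1/2}\Big(\sum_{x_s\le p_j^2}\delta_s^2\Big)^{1/2}=O(p_j^{1/4})\,\|\delta\|_x ,
\]
and the factors $p_j^{1/4}$ have a bounded sum.

If $x_s>p_j^2$, then $\Lambda_s\le2^{j+2}$, and the term contributes at most $2\cdot2^{-j/2}|\delta_s|$. The sum over such $j$ is $O(|\delta_s|/\sqrt{\Lambda_s})$. By Cauchy--Schwarz, $\sum_s|\delta_s|/\sqrt{\Lambda_s}\le\|\delta\|_x$. Altogether $\|\delta\|_{\Hc}=O(\|\delta\|_x)$.

Define $f$ by $f''(x)=1/(x\ln(e/x))$ and $f(1/N)=f'(1/N)=0$. We have shown that $\sum_sf(x_s)$ is $\Omega(1)$-strongly convex on the simplex with respect to $\|\cdot\|_{\Hc}$. This is a norm on zero-sum vectors, since $A_K$ is a single point. Each loss is $1$-Lipschitz in this norm. For $x\le1/N$ we have $0\le f(x)\le f(0)\le1/N$. For $x\ge1/N$ we have $0\le f'(x)\le\ln\ln(eN)$. So the regularizer has range at most $1+\ln\ln(eN)=O(K)$.

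Follow the Regularized Leader, with a $\sigma$-strongly convex regularizer of range $\Theta$ and $1$-Lipschitz losses, has regret $O(\sqrt{\Theta T/\sigma})$ \cite{ss}. Here this is $O(\sqrt{KT})=O(\Gamma\sqrt{T/K})$.
\end{proof}

\section{Running Time with Approximate Projection}\label{app:approx}

Assume that the formulation and the parameters are rational. Let $\Lambda$ be an upper bound on $n$, $T$, $U$, $1/\gamma$, $1/(1-\gamma)$, and on all $c_i$, $a_i$ and their reciprocals.

Apply \eqref{eq:tel} to the splitting $y$ that places a fixed object on the anchors. This bounds $\Delta_\eta(y\|y^t)$ by a polynomial in $\Lambda$. By \eqref{eq:fen} with $\theta=\ln2$, we have $\Delta(x\|x')\ge x'/2-x$. Hence $y^t\in[0,Y]^P$ for an explicit $Y=\mathrm{poly}(\Lambda)$.

The set $\Yc\cap[0,Y]^P$ is a rational polytope, and linear programming over the formulation solves its separation problem. The ellipsoid method, run in the affine hull of this polytope, finds a feasible $\hat y$ with $\Phi_t(\hat y)\le\Phi_t(y^t)+\varepsilon$ \cite{gls}. Its running time is polynomial in the input size, $\log\Lambda$ and $\log(1/\varepsilon)$.

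On the box, $\Phi_t$ is $(1/Y)$-strongly convex in the Euclidean norm, so $\|\hat y-y^t\|_2\le\sqrt{2Y\varepsilon}$. Predicting with $\pi\hat y\in\Vc$ therefore changes the loss of a trial by at most $\sqrt{2|P|Y\varepsilon}$. The function $\Phi_t$ depends only on the losses and the parameters, so these errors do not propagate. For any $\zeta>0$, the choice $\varepsilon=\zeta^2/(2|P|YT^2)$ adds at most $\zeta$ to each regret bound for Split-Hedge.

\end{document}
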